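\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Ct}{\widetilde{C}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\leb}{\mathrm{leb}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}

\title{The sample cost of reducing distribution-free conditional coverage to marginal coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction method has approximate conditional coverage if, under every distribution, it covers with probability $1-\alpha$ on every set of features of probability at least $\delta$. Barber, Cand\`es, Ramdas and Tibshirani bounded the length of such a method from below by that of an oracle, which knows the distribution and meets a stricter marginal requirement. That bound ignores the cost of learning, and it can be zero. We replace the oracle by one data-driven method that works for all nonatomic feature distributions at once, and we determine how much data it needs. To match the length up to a constant factor, the critical multiple of the sample size is exactly $\log(\alpha\delta)/\log\alpha$. To match it up to a factor $1+\eps$, the multiple is of order $\eps^{-2}\log(1/\delta)$ for small $\delta$. Under exchangeability, no additional data are needed.
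\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d.\ draws from a distribution $P$ on $\R^d\times\R$. A prediction method $\Ch_n$ uses the first $n$ pairs to build a set $\Ch_n(x)\subseteq\R$ for each feature vector $x$, with the aim that $\Ch_n(X_{n+1})$ contain $Y_{n+1}$. A laboratory reporting a range for a future measurement, for example, wants that range to be reliable for every sizeable group of its clients.

Fix $\alpha,\delta\in(0,1)$. In the terminology of \citet{BCRT}, the method has \emph{marginal coverage}, or is $(1-\alpha)$-MC, if $\PP\{Y_{n+1}\in\Ch_n(X_{n+1})\}\ge1-\alpha$ for every $P$. It has \emph{approximate conditional coverage}, or is $(1-\alpha,\delta)$-CC, if for every $P$,
\begin{equation}\label{eq:CC}
\PP\{Y_{n+1}\in\Ch_n(X_{n+1})\mid X_{n+1}\in\Xcal\}\ge1-\alpha
\quad\text{whenever }P_X(\Xcal)\ge\delta.
\end{equation}

There is a trivial way to obtain \eqref{eq:CC}: use a $(1-\alpha\delta)$-MC method. One may also use a still stricter marginal method and sometimes discard its output. The main theorem of \citet{BCRT} says that no CC method is shorter than the \emph{oracle} version of this construction, in which $P$ is known.

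When $P$ is hard to learn, the oracle is far shorter than any real method. The theorem then leaves open whether the trivial construction is wasteful. This paper compares CC methods with trivial methods that must themselves learn from data.

\subsection{Summary of contributions}

The comparison is governed by the number
\[
\kappa=\frac{\log(\alpha\delta)}{\log\alpha}>1.
\]
For $\alpha=0.05$ and $\delta=0.1$, it is about $1.77$.

Our main result, Theorem~\ref{thm:main}, converts any CC method on $n$ points into a trivial method on $N$ points, with the same $\alpha$ and $\delta$ and without knowledge of $P$. For fixed $\alpha$ and large $n$, a ratio $N/n$ of order $\eps^{-2}\log(1/(\eps\delta))$ increases the length by a factor of at most $1+\eps$. The theorem of \citet{BCRT} follows on letting $\eps\to0$. Moreover, any ratio $N/n>\kappa$ increases the length by only a constant factor. Lower bounds for marginal prediction, including the cost of estimation, therefore transfer to CC methods. Corollary~\ref{cor:linear} uses this to find the exact limiting length in a linear model where the oracle bound is too small by an arbitrarily large factor.

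Theorem~\ref{thm:sharp} shows that $\kappa$ cannot be lowered, and that the first sample size has the right order when $\delta$ is small. In particular, at equal sample sizes a CC method can outperform every trivial method by an unbounded factor. Theorem~\ref{thm:exch} shows that this cannot happen if coverage is required for all exchangeable data.

\subsection{Notation}

We write $z=(x,y)$ and $Z_i=(X_i,Y_i)$, and $Z=(X,Y)$ denotes a test point. The class of distributions whose feature marginal $P_X$ has no atoms is $\Pcal_0$. The expected length of a method is $\Lambda_P(\Ch_n)=\E[\leb(\Ch_n(X))]$, where $\leb$ is Lebesgue measure. All sets and maps are assumed jointly measurable.

Prediction sets may be randomized and need not be intervals. Coverage and expected length depend only on the probability $G(x,y)$ that $y\in\Ch_n(x)$ given the training data. We may thus specify a method through $G$, and realize it as $\{y:U<G(x,y)\}$ with an independent $U\sim\mathrm{Unif}(0,1)$.

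\section{Background}

\subsection{The oracle lower bound}

Take $c\in[0,1]$ and a $(1-c\alpha\delta)$-MC method. Report its output with probability $\frac{1-\alpha}{1-c\alpha}$, and report the empty set otherwise. We call this operation \emph{thinning}. The result is $(1-\alpha,\delta)$-CC \citep[Lemma 2]{BCRT}. Let $L_P(1-u)$ be the infimum of $\E[\leb(C(X))]$ over possibly random set-valued maps $C$, independent of $Z$, with $\PP\{Y\in C(X)\}\ge1-u$ under $P$.

\begin{theorem}[{\citealp[Theorem 2]{BCRT}}]\label{thm:old}
If $\Ch_n$ is $(1-\alpha,\delta)$-CC, then for every $P\in\Pcal_0$,
\begin{equation}\label{eq:old}
\Lambda_P(\Ch_n)\ge\inf_{c\in[0,1]}\frac{1-\alpha}{1-c\alpha}\,L_P(1-c\alpha\delta).
\end{equation}
\end{theorem}

The right-hand side does not involve $n$. It vanishes whenever $Y$ is a function of $X$, however hard that function is to learn.

\subsection{Related work}

The impossibility of exact conditional coverage is due to \citet{Vovk12} and \citet{LW}; see \citet{ABB} for an account. \citet{DGJS} extend it to features with small atoms, and \citet{LB} study the role of atoms in inference for the regression function. For restricted families of groups, \citet{GCC} give methods, and \citet{ACDK} give minimax lower bounds on the coverage error. \citet{TBR} derive the exact impossibility result from testing theory, and identify the shortest marginal method at a given $P$ under exchangeability. \citet{Vovk25} discusses the gap between i.i.d.\ and exchangeable validity for marginal prediction. To our knowledge, Theorem~\ref{thm:old} has remained the strongest general length bound under \eqref{eq:CC}.

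\paragraph{Aggregation.} Our conversions are forms of bagging \citep{Breiman}. Voting among prediction sets is studied by \citet{Cherubin} and \citet{GR}, and the latter bound the size of the vote by a multiple of the average size, as we do. To handle a noninteger ratio $N/n$ we use the inequality of \citet{Finner}, in the manner of the tail bounds of \citet{GLSS}. What is new here is that \eqref{eq:CC} forces a suitable vote to reach the level $1-\alpha\delta$, and that no other conversion needs substantially less data.

\section{Reducing to marginal coverage}

\subsection{Choosing the thinning level from the data}

The best $c$ in \eqref{eq:old} depends on $P$, so a method that competes at every $P$ should be allowed to estimate it. Consider a method $\Ct_N$ and a number $\sh\in[1-\alpha,1]$, both computed from $N$ training points, where $\sh$ does not depend on the test point. Let $T_N$ report $\Ct_N(x)$ with probability $\sh$, and the empty set otherwise. We call $T_N$ \emph{trivial} if
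\begin{equation}\label{eq:triv}
\E\big[\sh\cdot\One{Y\notin\Ct_N(X)}\big]\le\delta\,\big(\E[\sh]-(1-\alpha)\big)
\quad\text{for all }P\in\Pcal_0.
\end{equation}
This condition is purely marginal. For the constant $\sh=\frac{1-\alpha}{1-c\alpha}$, it says exactly that $\Ct_N$ has coverage $1-c\alpha\delta$ on $\Pcal_0$.

\begin{lemma}\label{lem:triv}
A trivial method satisfies \eqref{eq:CC} and \eqref{eq:old} at every $P\in\Pcal_0$.
\end{lemma}

\begin{proof}
Let $s=\E[\sh]$. If $P_X(\Xcal)=p\ge\delta$, then
\[
\PP\{Y\in T_N(X),\,X\in\Xcal\}\ge sp-\delta(s-1+\alpha)\ge(1-\alpha)p.
\]
Next write $s=\frac{1-\alpha}{1-c\alpha}$ with $c\in[0,1]$, and reweight the law of $(\sh,\Ct_N)$ by $\sh/s$. Under the new law, $\Ct_N$ is still independent of $Z$, and its miscoverage is at most $\delta(s-1+\alpha)/s=c\alpha\delta$. Its expected length, which equals $\Lambda_P(T_N)/s$, is thus at least $L_P(1-c\alpha\delta)$.
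\end{proof}

\subsection{Hardness without an oracle}

We can now state the main result. The remaining proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Let $\Ch_n$ be $(1-\alpha,\delta)$-CC. The following methods can be built from $\Ch_n$ without knowledge of $P$.
\begin{enumerate}
\item[(a)] Let $\eps\in(0,1]$ and
\[
K=\left\lceil\frac{18}{\eps^2(1-\alpha)^2}\log\frac{60}{\eps\delta(1-\alpha)^2}\right\rceil.
\]
There is a trivial method $T_N$ on $N=2Kn+n_0$ points, where $n_0$ depends only on $(\alpha,\delta,\eps)$, such that
\[
\Lambda_P(\Ch_n)\ge\frac{1}{1+\eps}\,\Lambda_P(T_N)\quad\text{for all }P.
\]
\item[(b)] Let $a\in(0,1/2]$ and $N\ge\kappa n/(1-a)$. There is a method $\Ct_N$ on $N$ points, with marginal coverage at least $1-\alpha\delta$ at every $P\in\Pcal_0$, such that
\[
\Lambda_P(\Ch_n)\ge\frac{a(1-\alpha)}{6\log(2/a)}\,\Lambda_P(\Ct_N)\quad\text{for all }P.
\]
\end{enumerate}
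Both inequalities also hold with expected length replaced by the probability of including any fixed $y$ at any fixed $x$.
\end{theorem}

By Lemma~\ref{lem:triv}, part (a) contains Theorem~\ref{thm:old}. The gain lies in the order of the quantifiers. Theorem~\ref{thm:old} gives a separate competitor for each $P$, whereas Theorem~\ref{thm:main} gives one competitor for all $P$. We may therefore take a supremum over a model, or an average over a prior, and apply any lower bound for marginal prediction from $N$ points. Note also that the factor in (b) does not depend on $\delta$, $n$ or $d$.

To see where $\kappa$ comes from, let $m(x,y)=\PP\{y\notin\Ch_n(x)\}$. We will show that \eqref{eq:CC} implies $\E[m(Z)^\kappa]\le\alpha\delta$ on $\Pcal_0$. If $\kappa$ is an integer, the left-hand side is the miscoverage of the union of $\kappa$ independent runs of $\Ch_n$. The proof replaces the union by a vote over subsamples, which is shorter and allows fractional ratios.

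\subsection{Special case: a high-dimensional linear model}

Fix $\sigma>0$. Under $P_\beta$, let $X\sim\mathcal N(0,I_d)$ and $Y\mid X\sim\mathcal N(X^\top\beta,\sigma^2)$. With $\Phi$ the standard normal distribution function, put
\[
\ell(u)=2\Phi^{-1}(1-u/2),\qquad
\Gamma=\inf_{c\in[0,1]}\frac{1-\alpha}{1-c\alpha}\,\ell(c\alpha\delta).
\]

\begin{corollary}\label{cor:linear}
Let $\beta\sim\mathcal N(0,I_d/d)$. If $n\to\infty$ and $d/n\to\infty$, then the infimum of $\E_\beta[\Lambda_{P_\beta}(\Ch_n)]$ over all $(1-\alpha,\delta)$-CC methods tends to $\sqrt{1+\sigma^2}\,\Gamma$.
\end{corollary}

Here Theorem~\ref{thm:old} gives only $\sigma\Gamma$, which vanishes with the noise level.

\section{The need for additional data}

\subsection{Matching bounds on the sample size}

One might expect the enlarged sample in Theorem~\ref{thm:main} to be an artifact of the proof. In fact it is needed by every trivial method, whether or not that method is built from $\Ch_n$.

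\begin{theorem}\label{thm:sharp}
In each of the following cases, for all large $n$ there are a model $\Pcal_n\subseteq\Pcal_0$ and a nonrandomized $(1-\alpha,\delta)$-CC method $\Ch_n$ with the stated property. The infima run over all trivial methods on $N\le Kn$ points.
\begin{enumerate}
\item[(a)] Let $0<\eps\le c_\alpha$, $\delta\le c_\alpha\eps^4$ and $0<K\le c_\alpha\eps^{-2}\log(1/\delta)$, where $c_\alpha>0$ depends only on $\alpha$. Then
\[
\inf_{T_N}\sup_{P\in\Pcal_n}\Lambda_P(T_N)>(1+\eps)\sup_{P\in\Pcal_n}\Lambda_P(\Ch_n).
\]
\item[(b)] Let $\alpha,\delta\in(0,1)$ be arbitrary and $0<K<\kappa$. Then
\[
\lim_{n\to\infty}\sup_{P\in\Pcal_n}\Lambda_P(\Ch_n)=0,
\qquad
\liminf_{n\to\infty}\,\inf_{T_N}\sup_{P\in\Pcal_n}\Lambda_P(T_N)>0.
\]
\end{enumerate}
\end{theorem}

Thus $\kappa$ is the exact threshold for a conversion with bounded loss in length. Since $\kappa>1$, part (b) includes the case $N=n$.

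The example for (b) is a noiseless regression that is constant on each of $k$ equally likely cells. With about $k\log(1/\alpha)$ observations, each cell is seen with probability $1-\alpha$. Repeating the response seen in the test cell then gives conditional coverage, because the errors move around with the training sample. A trivial method must instead see all but a fraction $\alpha\delta$ of the cells, which takes about $k\log(1/(\alpha\delta))$ observations. The proof adds a test that makes the first method valid under every distribution.

\subsection{Exchangeable data}

Following \citet{BCRT}, call a method $(1-\alpha,\delta)$-CCE if the coverage bound in \eqref{eq:CC} holds for every exchangeable law of $(Z_1,\dots,Z_{n+1})$ and every $\Xcal$ with $\PP\{X_{n+1}\in\Xcal\}\ge\delta$. Under this stronger requirement, the conversion loses nothing.

\begin{theorem}\label{thm:exch}
Let $\Ch_n$ be $(1-\alpha,\delta)$-CCE. There are a constant $c\in[0,1]$ and a method $\Ct_n$ on $n$ points, with marginal coverage at least $1-c\alpha\delta$ under every exchangeable law, such that
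\[
\Lambda_P(\Ch_n)\ge\frac{1-\alpha}{1-c\alpha}\,\Lambda_P(\Ct_n)\quad\text{for all }P\in\Pcal_0.
\]
\end{theorem}

Conversely, thinning such a $\Ct_n$ gives a CCE method, by the first calculation in Lemma~\ref{lem:triv}. So at every $n$, each CCE method is matched on all of $\Pcal_0$ by one thinned marginal method that is itself CCE.

\section{Discussion}

For i.i.d.\ data, approximate conditional coverage can be cheaper than marginal coverage at level $1-\alpha\delta$. Up to constant factors in length, the largest possible saving is a factor $\kappa$ in sample size. Under exchangeability there is no saving.

Some questions remain. The methods in Theorem~\ref{thm:main} have their coverage guarantee on $\Pcal_0$, the class on which Theorem~\ref{thm:old} operates. We have not extended that guarantee to features with atoms. We have not optimized $n_0$, and we do not know the best dependence on $\eps$ when $\delta$ is fixed and $\eps\to0$.

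\appendix

\section{Proof of the main result (Theorem~\ref{thm:main})}

Write $g(z)=\PP\{y\in\Ch_n(x)\}$ and $m(z)=1-g(z)$. The length comparisons below hold for any $P$. In the coverage arguments we fix $P\in\Pcal_0$. For $\theta\in[0,1)$ and $u\in[0,1]$, define
\[
r_\theta(u)=\frac{(u-\theta)_+}{1-\theta}=1-\min\Big\{1,\frac{1-u}{1-\theta}\Big\}.
\]
This function is convex in $u$ and nonincreasing in $\theta$.

\subsection{Preliminary lemmas}

We use one result from the earlier paper.

\begin{lemma}[{\citealp[Lemma 3]{BCRT}}]\label{lem:joint}
If $\Ch_n$ is $(1-\alpha,\delta)$-CC, $P\in\Pcal_0$, and $\mathcal B\subseteq\R^d\times\R$ has $P(\mathcal B)\ge\delta$, then $\E[m(Z)\mid Z\in\mathcal B]\le\alpha$.
\end{lemma}

Choose $t\in[0,1]$ with $P\{m>t\}\le\delta\le P\{m\ge t\}$. Since $P$ has no atoms, there is a set $\mathcal B$ of probability $\delta$ with $\{m>t\}\subseteq\mathcal B\subseteq\{m\ge t\}$. Lemma~\ref{lem:joint} gives
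\begin{equation}\label{eq:t}
\E[(m(Z)-t)_+]\le\delta(\alpha-t),
\quad\text{that is,}\quad
\E[r_t(m(Z))]\le\delta\,\frac{\alpha-t}{1-t}.
\end{equation}
In particular $t\le\alpha$. This step is implicit in the original proof of Theorem~\ref{thm:old}, and \eqref{eq:t} is a bound on conditional value at risk in the form of \citet{RU}.

\begin{lemma}\label{lem:Psi}
Let $\Psi(u)=\max\big\{u^\kappa,\;1-\frac{1-\alpha\delta}{1-\alpha}(1-u)\big\}$. Then $\E[\Psi(m(Z))]\le\alpha\delta$.
\end{lemma}

\begin{proof}
Since $\alpha^\kappa=\alpha\delta$, the second entry is the line that meets $u^\kappa$ at $u=\alpha$ and $u=1$. Thus $\Psi$ is convex and nondecreasing, $\Psi(1)=1$, and $\Psi(u)=u^\kappa$ on $[0,\alpha]$. It follows that $\Psi\le t^\kappa+(1-t^\kappa)r_t$. By \eqref{eq:t} and $\delta=\alpha^{\kappa-1}$, it suffices to show
\[
(1-t^\kappa)\,\alpha^{\kappa-1}\,\frac{\alpha-t}{1-t}\le\alpha^\kappa-t^\kappa.
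\]
For $t=\alpha$ both sides vanish. For $t<\alpha$ the inequality reads
\[
\frac{1-t^\kappa}{1-t}\le\frac{1-(t/\alpha)^\kappa}{1-t/\alpha},
\]
which holds because $u^\kappa$ is convex and $t\le t/\alpha<1$.
\end{proof}

\subsection{Proof of part (a)}

Set
\[
\Delta=\eps(1-\alpha)/6,\qquad \omega=\delta(1-\alpha),\qquad \eta=\omega\Delta/10.
\]
The choice of $K$ gives $e^{-2K\Delta^2}\le\eta$. Let $\mathcal T=\{0,\Delta,2\Delta,\dots\}\cap[0,\alpha]$.

\paragraph{Candidates.} Run $\Ch_n$ independently on $K$ disjoint blocks of $n$ points. Let $\mh(z)$ be the fraction of runs that omit $y$ at $x$, so that $K\mh(z)\sim\mathrm{Binomial}(K,m(z))$. The candidate indexed by $\tau\in\mathcal T$ takes $\sh=1-\tau$, and its set $\Ct_N$ omits $z$ with probability $r_{\tau+3\Delta}(\mh(z))$. After thinning, it includes $z$ with conditional probability at most
\[
\frac{1-\tau}{1-\tau-3\Delta}\,(1-\mh(z))\le\frac{1-\mh(z)}{1-\eps/2}\le(1+\eps)(1-\mh(z)).
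\]
The right-hand side has mean $(1+\eps)g(z)$. This proves the pointwise comparison, and hence the length comparison, however $\tau$ is selected.

Define the slack
\[
\widehat F(\tau)=\delta(\alpha-\tau)-(1-\tau)\int r_{\tau+3\Delta}(\mh(z))\,dP(z),
\qquad F(\tau)=\E[\widehat F(\tau)].
\]
Condition \eqref{eq:triv} asks for a selection $\widehat\tau$ with $\E[\widehat F(\widehat\tau)]\ge0$. The best slack may be zero, so a small estimation error is not enough by itself. We will depart from $\tau=0$ only after seeing independent runs disagree.

\paragraph{Selection.} Let
\[
V=\lceil2\log(1/\eta)/\omega\rceil,\qquad \zeta=\eta/(KV),\qquad W=\lceil(|\mathcal T|/\zeta)^2\rceil.
\]
Replace the integral in $\widehat F$ by an average over $W$ fresh points, and let $\tau'$ maximize the resulting estimate. Given the runs, each estimate is unbiased with standard deviation at most $1/(2\sqrt W)$. Hence $\E[\widehat F(\tau')]\ge\max_\tau F(\tau)-\zeta$.

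Next take $K$ further independent runs and $V$ further points. If these runs fail to be unanimous about at least one of these points, set $\widehat\tau=\tau'$. Otherwise set $\widehat\tau=0$. In total we use $2Kn+n_0$ points, with $n_0=V+W$. If $\pi$ is the probability of a disagreement, then by independence
\begin{equation}\label{eq:slack}
\E[\widehat F(\widehat\tau)]\ge(1-\pi)F(0)+\pi\Big(\max_\tau F(\tau)-\zeta\Big).
\end{equation}

We have $F(\tau)=\delta(\alpha-\tau)-(1-\tau)\E[B_\tau(m(Z))]$, where $B_\tau$ is the Bernstein polynomial of degree $K$ of $r_{\tau+3\Delta}$. This polynomial is convex, with $B_\tau(0)=0$ and $B_\tau(1)=1$. At $b=\tau+2\Delta$, Hoeffding's inequality gives $B_\tau(b)\le\eta$. Therefore
\begin{equation}\label{eq:B}
B_\tau(u)\le\frac{\eta u}{b}\ \text{ for }u\le b,
\qquad
B_\tau(u)\le1-\frac{(1-\eta)(1-u)}{1-b}\ \text{ for }u\ge b.
\end{equation}
We will also use the identity
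\begin{equation}\label{eq:id}
\delta(\alpha-\tau)-(1-\tau)\,\delta\,\frac{\alpha-t}{1-t}=\omega\,\frac{t-\tau}{1-t}.
\end{equation}

\paragraph{Case 1: $t\ge\Delta$.} Pick $\tau\in\mathcal T$ with $t-2\Delta<\tau\le t-\Delta$. Then $b>t$, so \eqref{eq:B} gives $B_\tau\le\eta+r_t$. By \eqref{eq:t} and \eqref{eq:id}, $F(\tau)\ge\omega\Delta-\eta=9\eta$.

Markov's inequality and \eqref{eq:t} give
\[
P\Big\{t\le m\le\frac{1+\alpha}2\Big\}\ge\delta-\frac{\delta(\alpha-t)}{(1+\alpha)/2-t}\ge\frac\omega2.
\]
At such a point $m\in[\Delta,1-\Delta]$, so $K$ runs are unanimous with probability at most $2e^{-K\Delta}\le2\eta$. Thus $1-\pi\le e^{-V\omega/2}+2\eta\le3\eta\le1/2$. Since $F(0)\ge-1$ and $\zeta\le\eta$, the right-hand side of \eqref{eq:slack} is at least $-3\eta+4\eta>0$.

\paragraph{Case 2: $t<\Delta$.} By \eqref{eq:t} and \eqref{eq:id} with $\tau=0$,
\[
F(0)\ge\E[H(m(Z))],\qquad\text{where } H(u)=r_t(u)+\omega t-B_0(u).
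\]
For $u\le2\Delta$, we have $r_t(u)+\omega t\ge\omega u$ and $B_0(u)\le\omega u/20$. For $u\ge2\Delta$,
\[
H(u)\ge(1-u)\Big(\frac{1-\eta}{1-2\Delta}-\frac1{1-\Delta}\Big)\ge(1-u)(\Delta-\eta).
\]
In both ranges $H(u)\ge2\eta u(1-u)$. So $F(0)\ge2\eta D$, where $D=\E[m(Z)(1-m(Z))]$.

Two independent runs disagree at a fresh point with probability $2D$. Comparing each run with the first gives $\pi\le2KVD$. The right-hand side of \eqref{eq:slack} is therefore at least
\[
F(0)-\pi\zeta\ge2\eta D-2KVD\zeta=0.
\]
This proves \eqref{eq:triv} in both cases. \qed

\subsection{Proof of part (b)}

In this proof, let $K=N/n$ and $\rho=\frac{6\log(2/a)}{a(1-\alpha)}$. For each $n$-element set $S\subseteq\{1,\dots,N\}$, train $\Ch_n$ on $(Z_i)_{i\in S}$ in increasing order of index. Let $G_S(z)$ be its conditional probability of including $z$, and let $\gh(z)$ be the average of $G_S(z)$ over all $S$. The method $\Ct_N$ includes $z$ with probability $\min\{1,\rho\gh(z)\}$. Since $\E[\gh(z)]=g(z)$, the pointwise and length comparisons follow.

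For coverage, fix $z$ and drop it from the notation. By Lemma~\ref{lem:Psi}, it suffices to prove
\begin{equation}\label{eq:goal}
\psi:=\E[(1-\rho\gh)_+]\le\Psi(m).
\end{equation}
This is clear for $m\in\{0,1\}$, so assume $0<m<1$.

The inequality of \citet{Finner} states the following. Let $f_S\ge0$ be functions of subsets $S$ of a family of independent variables, with each variable belonging to exactly $q$ of the subsets. Then $\E[\prod_Sf_S]\le\prod_S(\E[f_S^q])^{1/q}$. We apply it with $q=\binom{N-1}{n-1}$ and $f_S=e^{-\lambda G_S/q}$, where $\lambda>0$. Since $\binom Nn/q=K$ and $G_S\in[0,1]$ has mean $g$,
\begin{equation}\label{eq:finner}
\E[e^{-K\lambda\gh}]\le(m+ge^{-\lambda})^K.
\end{equation}
We also note that $\log(1/m)\ge g$, and so $m(1+bg)\le m^{1-b}$ for all $b\ge0$.

Suppose first that $g\ge(1-\alpha)/2$, and take $\lambda=\log(2/(am))$. Then $m+ge^{-\lambda}\le m^{1-a/2}$, and
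\[
\lambda\le\Big(\frac{2\log(2/a)}{1-\alpha}+1\Big)\log\frac1m\le\frac{a\rho}{2}\log\frac1m.
\]
Since $(1-\rho u)_+\le e^{K\lambda(1/\rho-u)}$ for $u\ge0$, \eqref{eq:finner} gives
\[
\psi\le\big(e^{\lambda/\rho}m^{1-a/2}\big)^K\le m^{(1-a)K}\le m^\kappa\le\Psi(m).
\]

Suppose instead that $g<(1-\alpha)/2$, and take $\lambda=\log(2/a)$. As $m>1/2$, we have $m+ge^{-\lambda}\le m(1+ag)\le m^{1-a}$. Put $K'=\min\{K,\rho/\lambda\}$. By Jensen's inequality and \eqref{eq:finner},
\[
\psi\le\E[e^{-K'\lambda\gh}]\le\big(\E[e^{-K\lambda\gh}]\big)^{K'/K}\le m^{(1-a)K'}.
\]
If $K'=K$, this is again at most $m^\kappa$. Otherwise $(1-a)K'\ge2/(1-\alpha)$. Using $e^{-2u}\le1-u$ on $[0,1/2]$, we get
\[
\psi\le e^{-2g/(1-\alpha)}\le1-\frac g{1-\alpha}\le\Psi(m).
\]
This proves \eqref{eq:goal}. \qed

\section{Additional proofs}

\subsection{Proof of Corollary~\ref{cor:linear}}

Fix small $\eps,\eta>0$, and apply Theorem~\ref{thm:main}(a) to a CC method. Here $N=o(d)$. Average \eqref{eq:triv} over $\beta$, and write $s=\frac{1-\alpha}{1-c\alpha}$ for the overall mean of $\sh$. After reweighting the joint law by $\sh/s$, the miscoverage of $\Ct_N$ is at most $c\alpha\delta$. The reweighting does not change the law of $Z$ given the training data and the randomization.

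Given these and $X$, the response is Gaussian with variance at least $\sigma^2+\|\Pi X\|^2/d$, where $\Pi$ projects onto the orthogonal complement of the training features. Since $\|\Pi X\|^2\sim\chi^2_{d-N}$, for large $n$ this variance is at least $v=\sigma^2+1-\eta$ outside an event of probability $\eta$.

Let $u$ be the conditional miscoverage, redefined as $1$ on that event. Then $\E[u]\le c\alpha\delta+\eta$ and $\leb(\Ct_N(X))\ge\sqrt v\,\ell(u)$. As $\ell$ is convex and decreasing,
\[
(1+\eps)\,\E_\beta[\Lambda_{P_\beta}(\Ch_n)]\ge\sqrt v\,\inf_{c\in[0,1]}\frac{1-\alpha}{1-c\alpha}\,\ell(c\alpha\delta+\eta).
\]
As $\eta\downarrow0$, the infimum increases to $\Gamma$, by monotonicity and compactness of $[0,1]$. Letting $\eps\downarrow0$ proves the lower bound.

For the upper bound, fix $c>0$. Let $\widehat q$ be the $\lceil(1-c\alpha\delta)(n+1)\rceil$-th smallest of the $|Y_i|$. The interval $[-\widehat q,\widehat q]$ is $(1-c\alpha\delta)$-MC. Its expected length under $P_\beta$ is $\sqrt{\sigma^2+\|\beta\|^2}\,(\ell(c\alpha\delta)+o(1))$, where the $o(1)$ term does not depend on $\beta$ or $d$. Thin this interval, use $\E\sqrt{\sigma^2+\|\beta\|^2}\le\sqrt{\sigma^2+1}$, and optimize over $c$. \qed

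\subsection{Proof of Theorem~\ref{thm:sharp}}

\subsubsection{A test, and the resulting methods}

For each $n$, suppose we are given a finite partition of $\R^d$ into cells. Suppose also that $h(z',z)\in\{0,1\}$ vanishes unless $x'$ and $x$ lie in the same cell. For a distribution $Q$, put $p_Q(z)=\int h(z',z)\,dQ(z')$. The following test uses leave-one-out counts, in the spirit of \citet{Good}.

\begin{lemma}\label{lem:test}
Fix $\lambda,\gamma>0$. There are events $E_n$, determined by $Z_1,\dots,Z_n$, with the following properties.
\begin{enumerate}
\item[(i)] $\PP_Q(E_n)\to0$ uniformly over all $Q$ with $Q\{|np_Q-\lambda|>\gamma\}>\gamma$.
\item[(ii)] $\PP_{Q_n}(E_n)\to1$ if the largest cell mass under $Q_n$ is $O(1/n)$, and $np_{Q_n}$ is $Q_n$-almost surely equal to a constant $\lambda_n$ with $\lambda_n\to\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=e^{-\lambda/2}$ and $R_i=\sum_{i'\ne i}h(Z_{i'},Z_i)$, and define
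\[
A=\frac1n\sum_{i=1}^n\big(\One{R_i=0}-2q\,2^{-R_i}+q^2\big).
\]
Given $Z_i$, we have $R_i\sim\mathrm{Binomial}(n-1,p_Q(Z_i))$. Since $(1-p)^{n-1}-e^{-np}\to0$ uniformly on $[0,1]$,
\[
\E_Q[A]=\E_Q\big[(e^{-np_Q(Z)/2}-q)^2\big]+o(1)
\]
uniformly in $Q$. Define $\zeta>0$ by
\[
2\zeta=\gamma\inf\{(e^{-u/2}-q)^2:u\ge0,\ |u-\lambda|>\gamma\}.
\]
Let $E_n$ be the event that $A\le\zeta$ and no cell contains more than $n^{1/3}/2$ training points.

If some cell has mass above $n^{-2/3}$, Chebyshev's inequality for its count gives $\PP_Q(E_n)=O(n^{-1/3})$. Suppose no cell does. Resampling one point changes $nA$ by at most a constant times one plus the number of other points in its old and new cells. This quantity has second moment $O(n^{2/3})$, so the Efron--Stein inequality gives $\mathrm{Var}(A)=O(n^{-1/3})$.

In (i) we have $\E[A]\ge2\zeta-o(1)$, and Chebyshev's inequality finishes the proof. In (ii) we have $\E[A]\to0$. Moreover, if all cell masses are at most $C/n$, then some cell contains at least $r$ points with probability at most $nC^{r-1}/r!$. This tends to zero for $r=\lceil n^{1/3}/2\rceil$.
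\end{proof}

Let $I=[\min_iY_i,\max_iY_i]$ and $R(z)=\sum_{i=1}^nh(Z_i,z)$. We consider two methods. Outside $E_n$, both report $I$. On $E_n$, they report respectively
\begin{align}
&\{y\in I:R(x,y)=0\},&&\text{with $\lambda$ chosen so that }1-e^{-\lambda}<\alpha,\label{eq:methodA}\\
&\{y\in I:R(x,y)\ge1\},&&\text{with $\lambda$ chosen so that }e^{-\lambda}<\alpha.\label{eq:methodB}
\end{align}
Since $R(z)\sim\mathrm{Binomial}(n,p_Q(z))$, we can fix $\gamma>0$ so that the following holds for large $n$. Whenever $|np_Q(z)-\lambda|\le\gamma$, the condition on $R(z)$ fails with probability at most $\alpha-2\gamma/\delta$, and this number is positive.

Both methods are $(1-\alpha,\delta)$-CC for large $n$. Indeed, $\PP\{Y\notin I\}\le2/(n+1)$ under every $Q$. If $Q$ is as in Lemma~\ref{lem:test}(i), the marginal miscoverage is thus uniformly $o(1)$, and eventually below $\alpha\delta$. For any other $Q$, and any $\Xcal$ with $Q_X(\Xcal)\ge\delta$,
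\[
\PP\{Y\notin\Ch_n(X),\,X\in\Xcal\}\le\Big(\alpha-\frac{2\gamma}\delta\Big)Q_X(\Xcal)+\gamma+\frac2{n+1}\le\alpha\,Q_X(\Xcal)
\]
once $2/(n+1)\le\gamma$.

\subsubsection{Proof of part (a)}

Let $\lambda_*=-\log(1-\alpha)$ and $\Delta=2\eps/\alpha$. We choose $c_\alpha$ so that the hypotheses imply
\begin{equation}\label{eq:const}
\Delta\le\frac12,\qquad \sqrt\delta\le\frac{(1-\alpha)\eps^2}{3\alpha},\qquad K\le\frac{\log(1/\delta)}{48\lambda_*\Delta^2}.
\end{equation}

\paragraph{The model.} The parameter is an array $v\in\{-1,1\}^{k\times n}$. To draw one observation, choose $(j,l)$ uniformly from $\{1,\dots,k\}\times\{1,\dots,n\}$. Then draw independent signs $\xi_1,\dots,\xi_n$ with $\PP\{\xi_{l'}=v_{jl'}\}=(1+\Delta)/2$. Let $Y$ be $v_{jl}$ times an independent $\mathrm{Unif}(0,1)$ variable.

The feature $X$ records the code $(j,l,\xi)$. Formally, partition $\R^d$ into one piece per code, each containing a cube, and draw $X$ uniformly from the cube of its code. Then $P_X$ has no atoms. A cell is the union of the pieces with a given $j$.

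\paragraph{The CC method.} If $x'$ and $x$ have codes $(j',l',\xi')$ and $(j,l,\xi)$, let
\[
h(z',z)=\One{j'=j,\ \xi'_l\,y<0}.
\]
In the model, $p_P(z)$ equals $(1-\Delta)/(2k)$ when $y$ has the sign of $v_{jl}$, and $(1+\Delta)/(2k)$ when it has the opposite sign. Fix $\lambda\in(0,\lambda_*)$, take $k=\lceil n(1-\Delta)/(2\lambda)\rceil$, and use \eqref{eq:methodA}. By Lemma~\ref{lem:test}(ii), uniformly over the model,
\[
\Lambda_P(\Ch_n)\le e^{-\lambda}+e^{-\lambda(1+\Delta)/(1-\Delta)}+o(1).
\]
At $\lambda=\lambda_*$, the sum of the first two terms is strictly less than
\[
(1-\alpha)\big(1+(1-\alpha)^{2\Delta}\big)\le2(1-\alpha)(1-\alpha\Delta).
\]
Taking $\lambda$ close to $\lambda_*$, we obtain $\Lambda_P(\Ch_n)\le2(1-\alpha)(1-2\eps)$ for all large $n$.

\paragraph{Trivial methods.} Draw $v$ uniformly, and consider a trivial method on $N\le Kn$ points. By \eqref{eq:triv}, its set $\Ct_N$ has miscoverage at most $\alpha\delta/(1-\alpha)$. Let $(j,l)$ be the indices of the test point, and let $\mathcal G$ be the event that no training point shares both. We have $N/k\le4\lambda_*K$, and $\PP(\mathcal G^c)\le N/(kn)\to0$.

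Let $\pi_+$ and $\pi_-$ be the posterior probabilities of $v_{jl}=\pm1$, given the training data and $X$. On $\mathcal G$, they are determined by the $J$ signs $\xi_l$ carried by the points in cell $j$, including the test point. Here $J-1\sim\mathrm{Binomial}(N,1/k)$. Given all the indices, the ratio $\pi_-/\pi_+$ has mean $1$ if $v_{jl}=1$. If $v_{jl}=-1$, it has mean
\[
\Big(\frac{1+3\Delta^2}{1-\Delta^2}\Big)^J\le(1+6\Delta^2)^J.
\]
Using $1/\pi_+=1+\pi_-/\pi_+$, symmetry, and \eqref{eq:const},
\[
\E\big[\mathbf 1_{\mathcal G}(\pi_+^{-1}+\pi_-^{-1})\big]\le4\,\E[(1+6\Delta^2)^J]\le10\,e^{6\Delta^2N/k}\le10\,\delta^{-1/2}.
\]

Let $o_+$ and $o_-$ be the measures of the parts of $[0,1]$ and $[-1,0]$ omitted by $\Ct_N(X)$. The miscoverage equals $\E[\pi_+o_++\pi_-o_-]$. Since $o_\pm\le1$, the Cauchy--Schwarz inequality and \eqref{eq:const} give
\[
\E[o_++o_-]\le\Big(\frac{\alpha\delta}{1-\alpha}\cdot10\,\delta^{-1/2}\Big)^{1/2}+2\,\PP(\mathcal G^c)\le\sqrt{10/3}\;\eps+o(1)\le2\eps
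\]
for large $n$. As $\sh\ge1-\alpha$, the average of $\Lambda_P(T_N)$ over $v$ is at least $2(1-\alpha)(1-\eps)$. Finally, $1-\eps>(1+\eps)(1-2\eps)$. \qed

\subsubsection{Proof of part (b)}

Since $K<\kappa$, we can fix $\lambda$ with $e^{-\lambda}<\alpha$ and $e^{-K\lambda}>\alpha\delta$. Let $k=\lfloor n/\lambda\rfloor$. Fix a nonatomic feature distribution, and partition $\R^d$ into $k$ cells of equal probability. Write $j(x)$ for the cell of $x$. The model consists of the laws with $Y=v_{j(X)}$, for $v\in[0,1]^k$.

Take $h(z',z)=\One{j(x')=j(x),\ y'=y}$ and use \eqref{eq:methodB}. In the model, $p_P(Z)=1/k$ almost surely. The output is a finite set on $E_n$, and has length at most $1$ otherwise. By Lemma~\ref{lem:test}(ii), its expected length tends to zero uniformly over the model.

Now draw $v$ uniformly from $[0,1]^k$, and consider a trivial method on $N\le Kn$ points. Let $\bar\Lambda$ be its average expected length. Let $M$ be the fraction of cells containing no training point. If $X$ falls in such a cell, then $Y$ is uniform on $[0,1]$ given everything the method sees. Hence, by \eqref{eq:triv} and $\E[\sh]\le1$,
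\[
\E[\sh M]-\bar\Lambda\le\E\big[\sh\cdot\One{Y\notin\Ct_N(X)}\big]\le\delta(\E[\sh]-1+\alpha)\le\alpha\delta\,\E[\sh].
\]
We have $\E[M]\ge(1-1/k)^{Kn}\to e^{-K\lambda}$. The indicators of empty cells are negatively correlated, so $\mathrm{Var}(M)\le1/k$. Therefore, uniformly over trivial methods,
\[
\bar\Lambda\ge\E[\sh\,(M-\alpha\delta)]\ge(1-\alpha)(e^{-K\lambda}-\alpha\delta)-o(1).
\]
The limit is positive, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exch}}

Let $\bar G$ be the conditional inclusion probability of $\Ch_n$, averaged over all orderings of the training data. A \emph{configuration} is a set $U$ of $n+1$ points with distinct features. For $z\in U$, let $m_U(z)$ be the value of $1-\bar G(z)$ with training set $U\setminus\{z\}$. For $S\subseteq U$, put
\[
p_S=\frac{|S|}{n+1},\qquad e_S=\frac1{n+1}\sum_{z\in S}m_U(z),\qquad
b(U,S)=\frac{e_S-\alpha\delta}{p_S-\delta}\quad(\text{if }p_S\ne\delta).
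\]
A random ordering of $U$ is exchangeable, so $e_S\le\alpha p_S$ whenever $p_S\ge\delta$. In particular, $b(U,S)\le\alpha$ if $p_S>\delta$.

Suppose $U$ and $U'$ have no feature in common, and $S\subseteq U$ and $S'\subseteq U'$ satisfy $p_S>\delta>p_{S'}$. Choose $\gamma\in(0,1)$ with $\gamma p_S+(1-\gamma)p_{S'}=\delta$. Select $U$ with probability $\gamma$ and $U'$ otherwise, and order it at random. The CCE property, applied to the features of $S\cup S'$, gives $\gamma e_S+(1-\gamma)e_{S'}\le\alpha\delta$. This rearranges to
\begin{equation}\label{eq:slopes}
b(U,S)\le b(U',S').
\end{equation}

For a countable set $\mathcal F\subseteq\R^d$, let $t(\mathcal F)$ be the supremum of $b(U,S)$ over configurations with no feature in $\mathcal F$ and subsets with $p_S>\delta$. Taking $S=U$ shows that $t(\mathcal F)\ge-\alpha\delta/(1-\delta)$. The infimum $t=\inf_{\mathcal F}t(\mathcal F)$ is thus finite and at most $\alpha$. It is attained by the union $\mathcal F$ of a minimizing sequence.

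Let $U$ have no feature in $\mathcal F$. We claim that $e_S-\alpha\delta\le t(p_S-\delta)$ for every $S\subseteq U$. For $p_S>\delta$, this holds by the choice of $\mathcal F$. For $p_S=\delta$, it was noted above. For $p_S<\delta$, let $\mathcal F'$ be the set of features of $U$. Then \eqref{eq:slopes} gives $t\le t(\mathcal F')\le b(U,S)$, which is the claim. Taking $S=\{m_U>t\}$ yields
\begin{equation}\label{eq:urn}
\frac1{n+1}\sum_{z\in U}(m_U(z)-t)_+\le\delta(\alpha-t).
\end{equation}
If $t<0$, then \eqref{eq:urn} implies the same inequality with $t=0$. So we may assume $t\in[0,\alpha]$, and define $c\in[0,1]$ by $1-t=\frac{1-\alpha}{1-c\alpha}$.

If $X_1,\dots,X_n,x$ are distinct and lie outside $\mathcal F$, let $\Ct_n(x)$ include $y$ with probability $\min\{1,\bar G(x,y)/(1-t)\}$. Otherwise let $\Ct_n(x)=\R$. Under an exchangeable law, condition on the unordered collection of the $n+1$ points. The conditional miscoverage is either zero or, by \eqref{eq:urn}, at most $\delta(\alpha-t)/(1-t)=c\alpha\delta$. Under $P\in\Pcal_0$, the features are almost surely distinct and outside $\mathcal F$. Hence $\Lambda_P(\Ct_n)\le\Lambda_P(\Ch_n)/(1-t)$. \qed

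\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{ABB}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
\newblock Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

\bibitem[Areces et~al.(2024)]{ACDK}
F.~Areces, C.~Cheng, J.~Duchi, and R.~Kuditipudi.
\newblock Two fundamental limits for uncertainty quantification in predictive inference. In \emph{Conference on Learning Theory}, PMLR 247, 2024.

\bibitem[Barber et~al.(2021)]{BCRT}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
\newblock The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 10:455--482, 2021. Numbering follows arXiv:1903.04684.

\bibitem[Breiman(1996)]{Breiman}
L.~Breiman.
\newblock Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996.

\bibitem[Cherubin(2019)]{Cherubin}
G.~Cherubin.
\newblock Majority vote ensembles of conformal predictors. \emph{Machine Learning}, 108:475--488, 2019.

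\bibitem[Duchi et~al.(2024)]{DGJS}
J.~C. Duchi, S.~Gupta, K.~Jiang, and P.~Sur.
\newblock Predictive inference in multi-environment scenarios. arXiv:2403.16336, 2024.

\bibitem[Finner(1992)]{Finner}
H.~Finner.
\newblock A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem[Gasparin and Ramdas(2024)]{GR}
M.~Gasparin and A.~Ramdas.
\newblock Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.

\bibitem[Gavinsky et~al.(2015)]{GLSS}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan.
\newblock A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47:99--108, 2015.

\bibitem[Gibbs et~al.(2023)]{GCC}
I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es.
\newblock Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

\bibitem[Good(1953)]{Good}
I.~J. Good.
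\newblock The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40:237--264, 1953.

\bibitem[Lee and Barber(2021)]{LB}
Y.~Lee and R.~F. Barber.
\newblock Distribution-free inference for regression: discrete, continuous, and in between. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Lei and Wasserman(2014)]{LW}
J.~Lei and L.~Wasserman.
\newblock Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B}, 76:71--96, 2014.

\bibitem[Rockafellar and Uryasev(2000)]{RU}
R.~T. Rockafellar and S.~Uryasev.
\newblock Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Tibshirani et~al.(2026)]{TBR}
R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas.
\newblock Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

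\bibitem[Vovk(2012)]{Vovk12}
V.~Vovk.
\newblock Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

\bibitem[Vovk(2025)]{Vovk25}
V.~Vovk.
\newblock Randomness, exchangeability, and conformal prediction. arXiv preprint, 2025.

\end{thebibliography}
\end{document}
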